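# A single-letter formula for fixed-level sum-of-squares bounds on Sperner capacity and strong hypergraph powers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let finitely many relations on a finite alphabet be given, each containing the constant tuples. A set of words of length $n$ is free if none of its nonconstant tuples satisfies one of the relations in every coordinate. Sperner capacities of families of digraphs, capacities of uniform hypergraphs under the strong product, and progression-free sets in $\mathbb F_p^n$ all lead to problems of this type. For every such problem and every fixed level of the Lasserre hierarchy, we determine the exponential growth rate of the resulting upper bound on free sets. The rate does not depend on the level. It is given by a single-letter formula in the theta bodies of certain graphs on the alphabet. A second formula holds for coverings by free sets, and hence for the covering formulation of the Witsenhausen rate. In particular, the rate obtained for a Sperner capacity ignores the orientation, and the rate obtained for a $k$-uniform hypergraph with $k\ge3$ is always trivial. We also obtain explicit copositive programs of known value on which every fixed level of Parrilo's hierarchy is nearly trivial.

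**Key words:** Sums of squares, copositive programs, Sperner capacity, hypergraph capacity, theta body

## 1 Zero-error problems

Many zero-error problems ask for a large set of words in which certain coordinatewise patterns do not occur. To fix the data, let $V$ be a finite alphabet with $|V|\ge2$. Let $\mathcal E$ be a finite nonempty family of relations $E\subseteq V^k$, where $k=k(E)\ge2$. We assume throughout that each $E$ contains all constant tuples.

For words $\mathbf v_1,\dots,\mathbf v_k\in V^n$ we write $(\mathbf v_1,\dots,\mathbf v_k)\in E^n$ if the letters in each coordinate form a tuple of $E$. A set $S\subseteq V^n$ is **free** if, for every $E\in\mathcal E$, all tuples in $S^k\cap E^n$ are constant. Let $\alpha_n$ be the largest size of a free set. The **capacity** of $\mathcal E$ is $\lim\alpha_n^{1/n}$.

If $E$ is the relation "equal or adjacent" of a graph, this is the Shannon capacity. Nonsymmetric binary relations give the Sperner capacities of Gargano, Körner and Vaccaro [11]. Relations of higher arity give capacities of hypergraphs [6], which describe progression-free and corner-free sets.

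For binary relations, $\alpha_n$ is the stability number of a graph, and so it is the value of a copositive program [8]. Bomze, Jarre and Rendl [3] use strong graph products to build copositive programs with a *hardness certificate*, that is, a feasible point of the doubly nonnegative relaxation which beats the true optimum. Their construction raises a more general question. What do the stronger relaxations of Parrilo [21] and Lasserre [17] achieve on a product with many factors?

Lovász' bound [18] is multiplicative. Its doubly nonnegative strengthening is not [7], and need not bound the Shannon capacity [23]. Acín et al. [1] show that a product with a suitable auxiliary graph closes the gap between the stability number and Lovász' bound asymptotically. Polak [22] observes numerically that a three-point bound gains little on powers of circular graphs. Rank arguments, on the other hand, give strong bounds for graphs [13], digraphs [2, 5], progressions [9] and sunflowers [20], but they have their own limits [6, 14]. Each level of the Lasserre hierarchy gives a valid asymptotic bound for every capacity above, so it is natural to ask what this bound is.

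We answer this question for all systems $\mathcal E$. For $E\in\mathcal E$ and $\emptyset\ne I\subsetneq\{1,\dots,k\}$, let $(v,v')_I$ be the tuple with entry $v$ on $I$ and $v'$ elsewhere. Define a graph $G_{E,I}$ on $V$ by joining distinct letters $v,v'$ if
$$(v,v')_I\in E\quad\text{and}\quad(v',v)_I\in E .$$
Let $\mathcal G$ be the set of these graphs. The theta body of a graph $G$ is
$$\mathrm{TH}(G)=\{x\in\mathbb R^V:\ \exists X\succeq xx^\top,\ X_{vv}=x_v\ \forall v,\ X_{vv'}=0\text{ on the edges of }G\}.$$
For a probability vector $p$ on $V$, Marton's refinement [19] of the Lovász number is
$$\vartheta(G,p)=\max_{x\in\mathrm{TH}(G)}\ \prod_{v:\,p_v>0}(x_v/p_v)^{p_v}.$$
We show that the level-$r$ Lasserre bound $\mathrm{las}_r(n)$ on $\alpha_n$ satisfies, for every fixed $r\ge1$,
$$\lim_{n\to\infty}\mathrm{las}_r(n)^{1/n}=\vartheta(\mathcal E):=\sup_p\ \min_{G\in\mathcal G}\ \vartheta(G,p). \tag{1}$$
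Thus a tuple of $E$ affects the rate only if it uses exactly two letters and remains in $E$ when these are exchanged.

The upper bound in (1) follows from known properties of $\vartheta(G,p)$. The work lies in the lower bound. Two ideas in its proof come from elsewhere: repeated reflection combined with the Cauchy–Schwarz inequality, as in [10], and the multiplicativity of extreme positive functionals on ideals, as in [4].

### 1.1 Outline and notation

Section 2 proves a weighted lower bound for sum-of-squares certificates. Section 3 derives (1) and its counterpart for coverings. Section 4 treats digraphs, hypergraphs and copositive programs.

**Notation:** We put $[s]=\{1,\dots,s\}$ and denote the all-ones vector and matrix by $e$ and $J$. For $x\in\mathbb R^V$ and a word $\mathbf v$, we write $x^{\mathbf v}=\prod_t x_{\mathbf v(t)}$. The strong power of $G$ is $G^n$, and its complement is $\bar G$. We use the following standard facts; see [15].

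- $\mathrm{TH}(G)$ is compact, convex, down-closed in $\mathbb R_+^V$, and contains the unit vectors.
- For weights $b\ge0$, the number $\max\{b^\top x:x\in\mathrm{TH}(G)\}$ is multiplicative under strong products with product weights. For $b=e$ it equals $\vartheta(G)$.
- The least $\theta$ with $e/\theta\in\mathrm{TH}(G^n)$ is $\vartheta(\bar G)^n$.

### 1.2 Sum-of-squares certificates

Take variables $z_{\mathbf v}$, $\mathbf v\in V^n$, and write $z^S=\prod_{\mathbf v\in S}z_{\mathbf v}$. Congruences are taken modulo the ideal generated by all $z_{\mathbf v}^2-z_{\mathbf v}$ and all $z^S$ with $S$ not free. The monomials $z^S$ with $S$ free form a basis of the quotient.

For weights $b\ge0$ on $V^n$, a **certificate of level $r$** is a congruence
$$\lambda-\sum_{\mathbf v}b_{\mathbf v}z_{\mathbf v}\equiv\Big\|\sum_{S\text{ free},\ |S|\le r}f_S\,z^S\Big\|^2 \tag{2}$$
with real vectors $f_S$. The infimum of such $\lambda$ is $\mathrm{las}_r(n,b)$, and $\mathrm{las}_r(n)=\mathrm{las}_r(n,e)$.

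A **pseudo-expectation of level $r$** is a linear functional $\mathcal L$ on polynomials of degree at most $2r$ which respects congruence, is nonnegative on squares, and has $\mathcal L(1)=1$. These functionals form a compact convex set. The uniform distribution on free sets is a Slater point, so
$$\mathrm{las}_r(n,b)=\max_{\mathcal L}\sum_{\mathbf v}b_{\mathbf v}\mathcal L(z_{\mathbf v}). \tag{3}$$

## 2 A maximum principle for certificates

The aim of this section is the following bound.

**Theorem 2.1** *Fix $r\ge1$, $\varepsilon\in(0,1)$ and $x\in\bigcap_{G\in\mathcal G}\mathrm{TH}(G)$. For all sufficiently large $n$ and all $b\ge0$,*
$$\mathrm{las}_r(n,b)\ge(1-\varepsilon)^n\sum_{\mathbf v}b_{\mathbf v}x^{\mathbf v}.$$

We may move $x$ slightly towards $e/|V|$ and then shrink it slightly. It therefore suffices to prove the bound with a factor $\exp(-o(n))$ in place of $(1-\varepsilon)^n$, assuming
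$$x>0,\qquad x/\gamma\in\mathrm{TH}(G)\quad\text{for all }G\in\mathcal G, \tag{4}$$
for some $\gamma\in(0,1)$.

We measure the part of a certificate which involves $s$ words, for each $s\le2r$, and show that with suitable weights no part with $s\ge2$ can be the largest. Otherwise a limit $n\to\infty$ produces a single tensor on $V^s$. Three successive extremal choices then turn one of the equations in (2) into a vanishing sum of positive numbers.

### 2.1 Factorized tensors

Fix $1\le s\le2r$. A **tensor on** a finite set $\Sigma$ is a function $\Sigma^s\to\mathbb C$. The tensor product of tensors on $\Sigma$ and $\Sigma'$ is regarded as a tensor on $\Sigma\times\Sigma'$.

A **split** $\omega=(R,L,L')$ is a decomposition of $[s]$ into three possibly empty sets. A **factorization** $T=[A,B]$ with respect to $\omega$ is a representation
$$T(a)=\langle A(a_{R\cup L}),B(a_{R\cup L'})\rangle ,$$
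where $A$ and $B$ take values in a finite-dimensional Hilbert space. It has two **doubles**. The double $T^+$ is obtained by pairing $A$ with itself:
$$T^+(\rho,\alpha,\alpha')=\langle A(\rho,\alpha),A(\rho,\alpha')\rangle,\qquad\rho\in\Sigma^R,\quad\alpha,\alpha'\in\Sigma^L .$$
The double $T^-$ is obtained in the same way from $B$. They belong to splits $\omega^\pm$ of $s\pm(|L|-|L'|)$ indices.

The split is **balanced** if $|L|=|L'|$. A **mirror** of a balanced split is an involution $\mu$ of $[s]$ which fixes $R$ pointwise and exchanges $L$ and $L'$. It transports $A$ to a function $A^\mu$ of $a_{R\cup L'}$, and $B$ to a function $B^\mu$ of $a_{R\cup L}$. Once a mirror is chosen, we identify
$$T^+=[A,A^\mu],\qquad T^-=[B^\mu,B].$$
Tensors of the form $[A,A^\mu]$ are called **$\mu$-positive**. Equivalently, each matrix obtained by fixing $\rho$ is positive semidefinite. Tensor products preserve this property, and a $\mu$-positive tensor, factorized in this way, equals both of its doubles.

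Let $\mu^+:[s]\to[s]$ fix $R\cup L$ and act as $\mu$ on $L'$. Define $\mu^-$ with $L$ and $L'$ exchanged. The unit tensor $\delta_c$ at $c\in\Sigma^s$ has doubles $\delta_{c^\pm}$, where $c^\pm=c\circ\mu^\pm$. The support of a $\mu$-positive tensor is closed under $a\mapsto a\circ\mu$ and $a\mapsto a\circ\mu^\pm$.

Put $w=(2r)!$. For each $\Sigma$, choose finitely many positive vectors $\zeta_j\in\mathbb R^{\Sigma^w}$ whose powers $\zeta_j^{\otimes s}$ span the symmetric tensors on $\Sigma^w$. Define
$$g_j(T)=\sum_{a\in(\Sigma^w)^s}\zeta_j^{\otimes s}(a)\,T^{\otimes w}(a),\qquad u(T)=\sum_jg_j(T).$$
The $g_j$ span all forms of degree $w$ in $T$ which are invariant under permutations of $[s]$.

**Lemma 2.1**

*(a) If $T\neq0$, then some $g_j(T)\ne0$. If in addition $g_j(T')=g_j(T)$ for all $j$, then $T'=z\,\pi T$ for a permutation $\pi$ of $[s]$ and a scalar $z$ with $z^w=1$.*

*(b) Fix a balanced split and a mirror $\mu$. Every nonzero $\mu$-positive tensor $T$ has $u(T)>0$.*

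*(c) Let $T=T_1\otimes\dots\otimes T_m\ne0$ be factorized by the product of factorizations of the $T_i$ with respect to this split. If $|u(T)|\ge\max\{u(T^+),u(T^-)\}$, then the split has a mirror $\nu$ such that every $T_i$ is a scalar multiple of a $\nu$-positive tensor.*

**Proof.** For a linear form $\xi$, the product $\prod_\pi\xi(\pi T)^{w/s!}$ is an invariant of degree $w$ in $T$. As a polynomial in $\xi$ it is nonzero, and its linear factors determine the orbit of $T$ up to a scalar. Together with homogeneity, this proves (a).

For $T=[A,B]$, put
$$A_j(\rho)=\sum_\alpha\zeta_j^{\otimes L}(\alpha)A^{\otimes w}(\rho,\alpha),$$
and define $B_j(\rho)$ likewise. Then
$$u(T)=\sum_{j,\rho}\zeta_j^{\otimes R}(\rho)\,\langle A_j(\rho),B_j(\rho)\rangle ,$$
so $|u(T)|^2\le u(T^+)u(T^-)$ by Cauchy–Schwarz.

The $\zeta_j^{\otimes L}$ span the symmetric tensors of order $|L|$. Hence the family $(A_j(\rho))_{j,\rho}$ determines linearly all forms of degree $w$ in $A$ which are invariant under permutations of $L$. By the argument for (a), this family is nonzero when $A\ne0$. This proves (b).

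Under the assumption of (c), equality holds in Cauchy–Schwarz, so the two families are proportional. The argument for (a) now shows that $B^\mu$ is a multiple of $\pi A$ for a permutation $\pi$ of $L$. Thus $B$ is a multiple of $A^\nu$ for some mirror $\nu$. Both are nonzero tensor products, so the same holds factor by factor. □

If a factor $T_i$ in (c) has nonnegative entries, the scalar is positive, and $T_i$ itself is $\nu$-positive.

### 2.2 Certificates as functionals on polynomials

Introduce variables $Y=(Y_a)_{a\in V^s}$. A tuple of words $c\in(V^d)^s$ has $d$ columns in $V^s$, and we let $Y^c$ be the product of the corresponding variables. A tensor $T$ on $V^d$ defines the form $\sum_cT(c)Y^c$, which we denote by the same letter. Tensor products become products of forms. The forms $g_j(Y)$ and $u(Y)$ come from tensors which are positive for every mirror.

For a partition $P$ of $[s]$, define a tensor on $V$, and thus a linear **partition form**, by
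$$\ell_P(a)=\begin{cases}\prod_{Q\in P}x_{a(Q)}&\text{if $a$ has a constant value $a(Q)$ on each part $Q$,}\\0&\text{otherwise.}\end{cases}$$
It has a standard factorization for each split. Call a part shared if it meets both $R\cup L$ and $R\cup L'$. Let $A(a_{R\cup L})$ vanish unless $a_{R\cup L}$ is constant on the trace of every part. Otherwise let it be the unit vector indexed by the letters on the shared parts, multiplied by
$$\prod_{Q\text{ shared}}\sqrt{x_{a(Q)}}\ \prod_{Q\subseteq L}x_{a(Q)}.$$
Define $B$ likewise. The doubles are again partition tensors, denoted by $\ell_{P^\pm}$.

A **pattern** is a pair $(E,\tau)$ with $E\in\mathcal E$ and $\tau:[k]\to[s]$ nonconstant. The tuple $c$ **avoids** it if $c\circ\tau\notin E^d$. We call $c$ free if it avoids all patterns. Equivalently, its entries are distinct and form a free set. Adding columns preserves avoidance, so
$$\mathcal I=\operatorname{span}\{Y^c:c\text{ free}\},\qquad\mathcal I_\omega=\operatorname{span}\{Y^c:c_{R\cup L}\text{ and }c_{R\cup L'}\text{ free}\}$$
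are ideals, with $\mathcal I\subseteq\mathcal I_\omega$.

Now consider a certificate (2). We average its Gram matrix and $b$ over all permutations of the $n$ coordinates. This changes neither $\lambda$ nor $\sum b_{\mathbf v}x^{\mathbf v}$. For a tuple $c$ of words, put $f(c)=f_S$ if $c$ is free with set of entries $S$ and $|S|\le r$, and put $f(c)=0$ otherwise. Then
$$\Phi_\omega(Y^c)=\langle f(c_{R\cup L}),f(c_{R\cup L'})\rangle$$
defines a linear functional on forms of degree $n$. We disregard splits with $|R\cup L|>r$ or $|R\cup L'|>r$, since their functionals vanish.

Comparing coefficients in (2) gives $\|f_\emptyset\|^2=\lambda$ and, for free $c\in(V^n)^s$,
$$\sum_\omega\Phi_\omega(Y^c)=\begin{cases}-b_c&\text{if }s=1,\\0&\text{if }s\ge2.\end{cases} \tag{5}$$
Moreover,
$$\Phi_\omega([A,B])=\sum_\rho\Big\langle\sum_\alpha A(\rho,\alpha)\otimes f(\rho,\alpha),\ \sum_\beta B(\rho,\beta)\otimes f(\rho,\beta)\Big\rangle .$$
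For balanced $\omega$, the functional is therefore nonnegative on $\mu$-positive tensors, for every mirror $\mu$. For all splits,
$$|\Phi_\omega(T)|^2\le\Phi_{\omega^+}(T^+)\,\Phi_{\omega^-}(T^-). \tag{6}$$

From now on, $C$ denotes constants depending only on $\mathcal E,r,x$ and the chosen $\zeta_j$. By Lemma 2.1(a) and the Nullstellensatz, all monomials of sufficiently high degree lie in the ideal generated by the $g_j$. Also, every monomial of $\mathcal I_\omega$ has a divisor of bounded degree in $\mathcal I_\omega$, since one column per pattern suffices. Hence there is an integer $d_0$ with the following property for all $s,\omega$ and $d\ge d_0$.

**(D)** Every monomial of degree $d$ in $\mathcal I_\omega$ has a divisor of degree $d_0$ in $\mathcal I_\omega$. Every monomial of degree $d+w$ in $\mathcal I_\omega$ is a linear combination of forms $g_jY^c$ with $Y^c\in\mathcal I_\omega$, with coefficients of absolute sum at most $C$.

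Put
$$N=\lfloor n^{1/3}\rfloor,\qquad\Lambda=\exp(N^2),\qquad\kappa_s=\Lambda^{(2r-s)^2}.$$
Thus $\Lambda=\exp(o(n))$ and $C^N/\Lambda\to0$. Let $M_0=\lambda$. For $1\le s\le2r$ and large $n$, let
$$M_s=\max|\Phi_\omega(Y^cF\,u^N)|.$$
Here $\omega$ runs through the balanced splits of $[s]$, $Y^c$ through the monomials of degree $d_0$ in $\mathcal I_\omega$, and $F$ through the products of $n-d_0-wN$ partition forms. Finally, put
$$M=\max_{0\le s\le2r}\kappa_sM_s .$$

**Lemma 2.2** *Let $n$ be large, let $Y^c\in\mathcal I_\omega$ have degree $d$, and let $F$ be a product of partition forms such that the forms below have degree $n$.*

*(a) If $\omega$ is balanced, $d\ge d_0$, and $g$ is a product of $N$ forms chosen among $u$ and the $g_j$, then $|\Phi_\omega(Y^cFg)|\le C^dM_s$.*

*(b) If $\omega$ is balanced and $d\le2wN$, then $|\Phi_\omega(Y^cF)|\le C^NM_s$.*

*(c) Let $d\le2wN$. Then*
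$$\kappa_s|\Phi_\omega(Y^cF)|\le C^N\Lambda^{-1}M$$
*if $\omega$ is unbalanced. The same holds if $\omega$ has a mirror $\mu$ and an index $i\in L$ such that every factor $\ell_P$ of $F$ is $\mu$-positive and has $i,\mu(i)$ in one part.*

**Proof.** (a) Choose a mirror $\mu$. By (6), we may assume that $c=c\circ\mu$ and that all factors of $F$ are $\mu$-positive. Let $P_\mu$ be the partition into orbits of $\mu$. The tensors $u-g_j$, and $C\ell_{P_\mu}-Y_a$ for $a=a\circ\mu$, are $\mu$-positive. Keep a divisor of $Y^c$ of degree $d_0$ in $\mathcal I_\omega$. Replace the remaining variables by $C\ell_{P_\mu}$, and each $g_j$ by $u$. No replacement decreases the value, and the result is at most $C^dM_s$.

(b) Expand $d_0+wN$ factors of $F$ into monomials, apply (D) $N$ times, and use (a). The bound also holds trivially for $s=0$, where the only value is $\lambda$.

(c) Suppose $j=|L|-|L'|\ne0$. Apply (6), then (b) to both doubles, and use
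$$\kappa_s^2=\Lambda^{-2j^2}\kappa_{s+j}\kappa_{s-j}.$$
In the second case, (6) allows us to assume $c=c\circ\mu$. Then words $i$ and $\mu(i)$ coincide in every monomial of $Y^cF$. Deleting the index $\mu(i)$ and moving $i$ into $R$ leaves the value unchanged. Now use (b) for $s-1$ and $\kappa_s\le\kappa_{s-1}/\Lambda$. □

**Proposition 2.1** *For all sufficiently large $n$, every certificate with $M>0$ satisfies $\kappa_sM_s<M$ for $2\le s\le2r$.*

The proof occupies the next three subsections. We assume to the contrary that $\kappa_sM_s=M>0$ for a fixed $s\ge2$, along a sequence of certificates with $n\to\infty$.

### 2.3 Passing to the limit

Choose maximizers in the definition of $M_s$. Along a subsequence, $\omega$ and $c$ are fixed, and the multiplicity of each partition form is either constant or tends to infinity. Let $\mathbf P=(P_1,\dots,P_m)$ list the partitions of the second kind. After increasing the first multiplicity by a constant, we obtain exponents $n_i\to\infty$ with $\sum n_i+wN=n$.

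We keep $m$ and these exponents, but now allow any list $\mathbf P$ of $m$ partitions, possibly with repetitions. Put
$$W=u^N\prod_i\ell_{P_i}^{n_i},\qquad\ell_{\mathbf P}=\ell_{P_1}\otimes\dots\otimes\ell_{P_m}.$$
A **denominator** is a product $\Delta$ of powers of $u,\ell_{P_1},\dots,\ell_{P_m}$. Let $\mathcal B$ be the algebra of fractions $H/\Delta$, where $H$ is a complex form of the same degree as $\Delta$. The fractions with $H\in\mathcal I$, or with $H\in\mathcal I_\omega$, form ideals $\mathcal J\subseteq\mathcal J_\omega$ of $\mathcal B$.

For fixed $q\in\mathcal B$ and large $n$, the product $qW$ is a form of degree $n$. For balanced $\omega$ and $q\in\mathcal J_\omega$, consider
$$\varphi_\omega(q)=\lim\ \kappa_s\Phi_\omega(qW)/M. \tag{7}$$
Multiply the numerator and denominator of $q$ by $\ell_{P_1}^{d_0}$, and apply (D) once for each factor $u$ in the denominator. This writes $qW$ as a fixed linear combination of forms
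$$Y^c\,g\prod_i\ell_{P_i}^{n_i-j_i} \tag{8}$$
as in Lemma 2.2(a), with $c$ and $j_i$ fixed and $g/u^N$ a fixed fraction. The sequence in (7) is therefore bounded. Since $\mathcal B$ has countable dimension, all limits exist along a subsequence.

The bound in Lemma 2.2(a) does not depend on which partition forms occur. Thus, for every partition $P'$ and every $i$,
$$\sup_{t\in\mathbb N}\big|\varphi_\omega\big(q\,(\ell_{P'}/\ell_{P_i})^t\big)\big|<\infty. \tag{9}$$

Call $\mathbf P$ **essential** if some subsequence gives a nonzero family $(\varphi_\omega)$. The original list is essential. Our first extremal choice is an essential list maximizing $|u(\ell_{\mathbf P})|$, together with such a subsequence. A mirror is **admissible** if all $\ell_{P_i}$ are positive for it.

Let $\Omega$ be the set of balanced splits with the following two properties.

1. There is an admissible mirror.
2. For every admissible mirror $\mu$ and every $i\in L$, some partition in $\mathbf P$ separates $i$ from $\mu(i)$.

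**Lemma 2.3** *We have $\varphi_\omega=0$ for $\omega\notin\Omega$, and*
$$\sum_{\omega\in\Omega}\varphi_\omega(q)=0\qquad(q\in\mathcal J). \tag{10}$$
*If $\mu$ is admissible for $\omega$ and $A$ is supported on free tuples, then for every denominator of matching degree,*
$$\varphi_\omega([A,A^\mu]/\Delta)\ge0. \tag{11}$$

**Proof.** Suppose $\varphi_\omega\ne0$. Then some form (8) gives a nonzero limit. Take any mirror and the standard factorizations. The normalized values of both doubles are bounded by Lemma 2.2(a), and so by (6) both are bounded away from zero. Hence the lists $\mathbf P^+$ and $\mathbf P^-$ are essential. By maximality, Lemma 2.1(c) yields an admissible mirror.

For $q\in\mathcal J_\omega$, expand the numerator of $q$ and the remaining power of $u$ in $qW$ into monomials. These lie in $\mathcal I_\omega$ and have degree at most $2wN$ for large $n$. Their coefficients have absolute sum $O(C^N)$. By Lemma 2.2(c), the limit (7) vanishes if property 2 fails. It also vanishes for unbalanced splits, so (5) gives (10).

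Finally, $W/\Delta$ is $\mu$-positive for large $n$, which gives (11). □

Inequality (11) says that a sesquilinear form is positive semidefinite. Consequently, if $T=[A,B]$ with $A$ and $B$ supported on free tuples, then for every admissible mirror
$$|\varphi_\omega(T/\Delta)|^2\le\varphi_\omega(T^+/\Delta)\,\varphi_\omega(T^-/\Delta). \tag{12}$$

### 2.4 Reduction to a single tensor

**Lemma 2.4** *There is a nonzero family $(\varphi_\omega)_{\omega\in\Omega}$ satisfying (10) and (11), and there are numbers $t_j$, such that for all $q\in\mathcal J_\omega$*
$$\varphi_\omega(q\,g_j/u)=t_j\varphi_\omega(q). \tag{13}$$
*Moreover, if $\ell_{P'}$ is positive for an admissible mirror of $\omega$, then*
$$\varphi_\omega\big(q\,(\ell_{P'}/\ell_{P_i})^t\big)=O(t^2)\qquad(t\to\infty). \tag{14}$$

**Proof.** Let $\mathcal K$ be the cone of all families satisfying (10) and (11). For each $\omega$ and each admissible $\mu$, the fractions in (11) span $\mathcal J_\omega$, by polarization. Choose a countable spanning set of them for each pair $(\omega,\mu)$, and enumerate the resulting triples as $(\omega_l,\mu_l,q_l)$. On $\mathcal K$ define
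$$\|\varphi\|=\sum_l\eta_l\sum_{P',i}\ \sum_{t\ge0}\frac{\varphi_{\omega_l}\big(q_l(\ell_{P'}/\ell_{P_i})^t\big)}{(1+t)^2},$$
where $\ell_{P'}$ runs through the $\mu_l$-positive partition forms. All terms are nonnegative. By (9), we can choose $\eta_l>0$ so that the family (7) has $\|\varphi\|\le1$.

This function is additive, lower semicontinuous for pointwise convergence, and bounds the value at every $q_l$. Hence $\{\varphi\in\mathcal K:\|\varphi\|\le1\}$ is compact and convex. By the Krein–Milman theorem it has a nonzero extreme point $\varphi$, and necessarily $\|\varphi\|=1$. This gives (14).

The families $\varphi^j=\varphi(\,\cdot\,g_j/u)$ lie in $\mathcal K$ and sum to $\varphi$. Extremality gives $\varphi^j=\|\varphi^j\|\varphi$, which is (13). □

We work with this family from now on. The algebra $\mathcal B$ is the coordinate ring of the affine variety obtained from projective space by removing the zeros of $u\prod_i\ell_{P_i}$. Let $\mathfrak a$ be the ideal generated by the $g_j/u-t_j$, and let $\mathcal Z$ be its zero set. Represent each point of $\mathcal Z$ by one tensor $Z$ with $u(Z)=1$. By Lemma 2.1(a), $\mathcal Z$ is finite, and all these tensors have the same Euclidean norm $\varrho$.

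By (13), $\varphi_\omega$ vanishes on $\mathfrak a\mathcal J_\omega$. The Artin–Rees lemma gives an integer $l$ with $\mathfrak a^l\cap\mathcal J_\omega\subseteq\mathfrak a\mathcal J_\omega$ for all $\omega$. We may therefore extend $\varphi_\omega$ to a linear functional on $\mathcal B$ which vanishes on $\mathfrak a^l$. No positivity is claimed for the extension.

The algebra $\mathcal B/\mathfrak a^l$ is a product of finite-dimensional local algebras $\mathcal B_Z$, $Z\in\mathcal Z$. Accordingly,
$$\varphi_\omega=\sum_{Z\in\mathcal Z}\varphi_{\omega,Z}.$$
Each component is obtained by multiplying the argument by a fixed element of $\mathcal B$. Hence (10) and (14) hold for each $Z$ separately.

For $h\in\mathcal B$, the element $h-h(Z)$ is nilpotent in $\mathcal B_Z$. If $h(Z)\ne0$, it follows that
$$\varphi_{\omega,Z}(qh^t)=h(Z)^t\psi(t) \tag{15}$$
for a polynomial $\psi$ with $\psi(0)=\varphi_{\omega,Z}(q)$. If $h(Z)=0$, the left side vanishes for large $t$.

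We say that $\omega$ **charges** $Z$ if $\varphi_{\omega,Z}$ is nonzero on $\mathcal J_\omega$. For a tensor $T$ on $V$ of norm at most $\varrho$, put
$$h_T=\frac{(\langle Y,T\rangle/\varrho^2)^w}{u(Y)}\in\mathcal B .$$
Then $h_Z(Z)=1$. Also $|h_T(Z)|\le1$ on $\mathcal Z$, with equality only if $T$ is a unimodular multiple of $Z$.

**Lemma 2.5** *There is a charged point $Z$ such that every split charging $Z$ has an admissible mirror $\nu$ for which a unimodular multiple of $Z$ is $\nu$-positive.*

**Proof.** Our second extremal choice is a charged point $Z$ maximizing $|u(\ell_{\mathbf P}\otimes Z)|$. Let $\omega$ charge $Z$, and let $\mu$ be admissible for $\omega$.

For each fixed $\rho\in V^R$, take a singular value decomposition $U_1DU_2^*$ of the corresponding matrix of $Z$. The rows of $U_1D^{1/2}$ and $U_2D^{1/2}$ give a factorization of $Z$ whose doubles $Z^\pm$ have norm $\varrho$.

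Choose $Y^c\in\mathcal I_\omega$ and $\Delta$ with $\varphi_{\omega,Z}(Y^c/\Delta)\ne0$. By (12),
$$|\varphi_\omega(Y^ch_Z^t/\Delta)|^2\le\varphi_\omega(Y^{c^+}h_{Z^+}^t/\Delta)\ \varphi_\omega(Y^{c^-}h_{Z^-}^t/\Delta).$$
By (15), the left side does not tend to zero, and both factors on the right grow at most polynomially. So neither factor decays exponentially. Hence both $Z^+$ and $Z^-$ are unimodular multiples of charged points.

Factorize each $\ell_{P_i}$ as a $\mu$-positive tensor. The doubles of $\ell_{\mathbf P}\otimes Z$ are then $\ell_{\mathbf P}\otimes Z^\pm$. By the choice of $Z$, Lemma 2.1(c) applies and gives $\nu$. □

Fix this $Z$, and let $\Omega_Z$ be the set of splits charging it. Mirrors as in Lemma 2.5 will be called **good**. Put $h=h_Z$. If $\nu$ is good and $zZ$ is $\nu$-positive with $|z|=1$, then $z^w=u(zZ)>0$, so $z^w=1$. Thus $h=h_{zZ}$ has a $\nu$-positive numerator.

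### 2.5 Folding the patterns

Call a pattern $(E,\tau)$ **tight** if $a\circ\tau\in E$ for every $a$ with $Z(a)\ne0$. The next lemma is the only place where the theta bodies enter.

**Lemma 2.6** *Let $\nu$ be a good mirror of $\omega\in\Omega_Z$. If $(E,\tau)$ is tight, then $(E,\nu^+\circ\tau)$ and $(E,\nu^-\circ\tau)$ are tight patterns.*

**Proof.** The support of $Z$ is closed under $a\mapsto a\circ\nu^\pm$. So we only have to show that $\nu^\pm\circ\tau$ is nonconstant. Otherwise the image of $\tau$ is $\{i,\nu(i)\}$ for some $i\in L$.

Since $\omega\in\Omega$, some $P$ in $\mathbf P$ separates these two indices. Let $Q$ be its part containing $i$. The support of $\ell_P$ is invariant under $\nu$, so $\nu$ permutes the parts of $P$. The support is also closed under $a\mapsto a\circ\nu^+$. Applying this to a tuple with one letter on $Q$ and another elsewhere gives $\nu^+(Q)\subseteq Q$. An element of $Q$ outside $L$ would therefore force $\nu(Q)=Q$. Hence $Q\subseteq L$.

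Let $P'$ arise from $P$ by merging $Q$ and $\nu(Q)$, and let $P''$ consist of the other parts. Up to a positive factor, $\ell_{P''}$ is obtained from $\ell_P$ by fixing one letter on $Q\cup\nu(Q)$. So it is $\nu$-positive on the remaining indices, and $\ell_{P'}$ is $\nu$-positive as well.

Let $zZ$ be $\nu$-positive, and define
$$K_{vv'}=\sum_{a'}\ell_{P''}(a')\,zZ\big(v\text{ on }Q,\ v'\text{ on }\nu(Q),\ a'\big).$$
By the Schur product theorem, $K$ is Hermitian positive semidefinite. Put $I=\tau^{-1}(i)$. If $K_{vv'}\ne0$, then also $K_{v'v}\neq0$, and tightness gives $(v,v')_I,(v',v)_I\in E$. Thus $K$ is supported on the diagonal and the edges of $G_{E,I}$.

Let $X$ be a matrix witnessing $x/\gamma\in\mathrm{TH}(G_{E,I})$. Then
$$0\le z\ell_P(Z)=x^\top Kx\le\gamma^2\sum_{v,v'}X_{vv'}K_{vv'}=\gamma\sum_vx_vK_{vv}=\gamma\,z\ell_{P'}(Z).$$
Since $\ell_P(Z)\ne0$, the fraction $\ell_{P'}/\ell_P$ has value at least $1/\gamma>1$ at $Z$. As $\omega$ charges $Z$, formula (15) contradicts (14). □

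**Proof of Proposition 2.1.** Choose $\omega_0\in\Omega_Z$, a monomial $Y^{c_0}\in\mathcal I_{\omega_0}$ and a denominator $\Delta$ with $\varphi_{\omega_0,Z}(Y^{c_0}/\Delta)\ne0$. Let $d=\deg\Delta$. For $\omega\in\Omega_Z$ and $c\in(V^d)^s$, formula (15) defines a polynomial
$$\psi_{\omega,c}(t)=\varphi_{\omega,Z}(Y^ch^t/\Delta).$$
Call $c$ **proper** if it avoids all tight patterns.

*Step 1: an equation.* For every pattern which is not tight, choose $a$ with $Z(a)\ne0$ and $a\circ\tau\notin E$. The product of the fractions $Y_a/\ell_{P_1}$ is a unit in $\mathcal B_Z$. If $c$ is proper, multiplying $Y^c/\Delta$ by this product gives an element of $\mathcal J$. Splits outside $\Omega_Z$ contribute nothing to the $Z$-component of (10). Hence
$$\sum_{\omega\in\Omega_Z}\psi_{\omega,c}=0\qquad(c\text{ proper}). \tag{16}$$

*Step 2: an inequality.* Fix $\omega\in\Omega_Z$ and a good mirror $\nu$. Call a pattern one-sided if its image lies in $R\cup L$ or in $R\cup L'$. Suppose that $c$ avoids all tight one-sided patterns. By Lemma 2.6, both $c^+$ and $c^-$ are proper.

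In the numerator tensor of $h^t$, delete the entries at all tuples which fail to avoid some non-tight one-sided pattern. Call the resulting fraction $h^{(t)}$. This set of patterns is invariant under $\nu$, because the support of $Z$ is. The deletion therefore restricts both factors of a $\nu$-positive factorization in the same way. So the new numerator is $\nu$-positive, and its product with $Y^c$ has both factors supported on free tuples. By (11) and (12),
$$|\varphi_\omega(Y^ch^{(t)}/\Delta)|^2\le\varphi_\omega(Y^{c^+}h^{(t)}/\Delta)\ \varphi_\omega(Y^{c^-}h^{(t)}/\Delta), \tag{17}$$
and both factors on the right are nonnegative.

By inclusion–exclusion, $h^{(t)}-h^t$ is a fixed signed sum of powers $h_T^t$. Here $T$ is the restriction of $Z$ to those $a$ which satisfy $a\circ\tau\in E$ for all patterns in some nonempty set of non-tight patterns. Each such $T$ has norm less than $\varrho$, so $|h_T|<1$ on $\mathcal Z$. Also $|h|<1$ on $\mathcal Z\setminus\{Z\}$. By (15), the three values in (17) differ from $\psi_{\omega,c}(t)$ and $\psi_{\omega,c^\pm}(t)$ by exponentially small terms.

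*Step 3: the contradiction.* Step 2 applies to $\omega_0$ and $c_0$, and $\psi_{\omega_0,c_0}\ne0$. Hence $\psi_{\omega_0,c}\ne0$ for some proper $c$. Let $D$ be the largest degree of the $\psi_{\omega,c}$ with $c$ proper, and let $\beta_{\omega,c}$ be the coefficient of $t^D$. For proper $c$ and every good mirror, (16) and (17) give
$$\sum_{\omega\in\Omega_Z}\beta_{\omega,c}=0,\qquad\beta_{\omega,c^\pm}\ge0,\qquad|\beta_{\omega,c}|^2\le\beta_{\omega,c^+}\beta_{\omega,c^-}. \tag{18}$$

Our third extremal choice is a tuple $c$ which maximizes $|u(\ell_{\mathbf P}\otimes Z\otimes\delta_c)|$ among the proper tuples with some $\beta_{\omega,c}\ne0$.

Take any $\omega$ with $\beta_{\omega,c}\ne0$, and a good mirror $\nu$ with $zZ$ $\nu$-positive. By (18), both $c^+$ and $c^-$ compete in the maximization. The doubles of $\ell_{\mathbf P}\otimes zZ\otimes\delta_c$ are $\ell_{\mathbf P}\otimes zZ\otimes\delta_{c^\pm}$. Lemma 2.1(c) therefore gives a good mirror for which $\delta_c$ is positive. For this mirror $c=c^+$, so $\beta_{\omega,c}>0$.

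Thus all nonzero terms of the sum in (18) are positive, and there is at least one. This is a contradiction. □

### 2.6 The remaining parts of the certificate

**Proof of Theorem 2.1.** Assume (4). For a certificate (2), put
$$S_0=\sum_{\mathbf v}b_{\mathbf v}x^{\mathbf v},\qquad S_1=\sum_{\mathbf v}x^{\mathbf v}\|f_{\{\mathbf v\}}\|^2 .$$
Sum (5) for $s=1$ with weights $x^{\mathbf v}$. The balanced split contributes $S_1$, and Lemma 2.2(c) bounds the two unbalanced splits. Hence
$$\kappa_1(S_0+S_1)\le C^N\Lambda^{-1}M. \tag{19}$$
If $M=0$, then $S_0=0$ and there is nothing to prove.

Otherwise, $x>0$ gives $M_1\le C^NS_1$ by comparison of coefficients. So (19) implies $\kappa_1M_1<M$ for large $n$. By Proposition 2.1, we must have $M=\kappa_0\lambda$. Now (19) yields
$$S_0\le\kappa_0\lambda=\exp(o(n))\,\lambda ,$$
uniformly in the certificate. □

## 3 The asymptotic value of the hierarchy

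### 3.1 Free sets

**Theorem 3.1** *Let $\mathcal E$ be a finite nonempty family of relations on $V$, each containing the constant tuples. For every fixed $r\ge1$,*
$$\lim_{n\to\infty}\mathrm{las}_r(n)^{1/n}=\sup_p\min_{G\in\mathcal G}\vartheta(G,p).$$

**Proof.** Let $U_p\subseteq V^n$ be the set of words with letter frequencies $p$. There are at most $(n+1)^{|V|}$ such classes.

For the upper bound, let $\mathcal L$ be a pseudo-expectation and put $y_{\mathbf v}=\mathcal L(z_{\mathbf v})$. For $G\in\mathcal G$, two adjacent vertices of $G^n$ do not form a free set. Hence $y\in\mathrm{TH}(G^n)$.

Let $x$ attain $\vartheta(G,p)$. Put $b_v=p_v/x_v$ on the support of $p$, and $b_v=0$ elsewhere. First-order optimality gives $b^\top x'\le1$ for all $x'\in\mathrm{TH}(G)$. By multiplicativity, $\sum b^{\mathbf v}y_{\mathbf v}\le1$. Since $b^{\mathbf v}=\vartheta(G,p)^{-n}$ on $U_p$, we get
$$\sum_{\mathbf v\in U_p}y_{\mathbf v}\le\vartheta(G,p)^n .$$
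Choosing the best $G$ for each class and summing gives $\mathrm{las}_r(n)\le(n+1)^{|V|}\vartheta(\mathcal E)^n$.

For the lower bound, fix $p$ and let $x_G$ attain $\vartheta(G,p)$. Consider the system $\{E^m:E\in\mathcal E\}$ on the alphabet $V^m$. Its graphs are the strong powers $G^m$, $G\in\mathcal G$. The vector
$$\tilde x_{\mathbf v}=\min_{G\in\mathcal G}(x_G)^{\mathbf v}\qquad(\mathbf v\in V^m)$$
belongs to every $\mathrm{TH}(G^m)$, because $x_G^{\otimes m}$ does and theta bodies are down-closed. Theorem 2.1 gives
$$\liminf_{n\to\infty}\mathrm{las}_r(mn)^{1/n}\ge e^\top\tilde x .$$
Sum over one class whose frequencies tend to $p$ and vanish outside its support. By Stirling's formula,
$$e^\top\tilde x\ge\exp(-o(m))\min_G\vartheta(G,p)^m .$$

Finally, $\mathrm{las}_r(n)$ is nondecreasing in $n$. Indeed, a certificate for length $n+1$ gives one for length $n$ if we set to zero all variables whose word does not end in a prescribed letter. Letting $m\to\infty$ and taking the supremum over $p$ completes the proof. □

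**Corollary 3.1** *A fixed level of the hierarchy has rate less than $|V|$ if and only if some $E\in\mathcal E$ contains both $(v,v')_I$ and $(v',v)_I$ for some $v\ne v'$ and $\emptyset\ne I\subsetneq[k]$.*

**Proof.** The inequality of arithmetic and geometric means gives $\sup_p\vartheta(G,p)=\vartheta(G)$. This is less than $|V|$ if $G$ has an edge. If all graphs are edgeless, take $x=e$ and uniform $p$. □

### 3.2 Coverings by free sets

We now ask how many free sets are needed to cover $V^n$. For a graph, this is the chromatic number of its strong power, whose growth rate is the Witsenhausen rate [26].

Take $q$ copies $z_{\mathbf v,1},\dots,z_{\mathbf v,q}$ of the variables, each subject to the congruences of Section 1.2. Let $\chi_r(n)$ be the least $q$ for which there is a pseudo-expectation of level $r$ in all these variables with
$$\mathcal L\Big(\Big(\sum_{j=1}^qz_{\mathbf v,j}-1\Big)f^2\Big)\ge0\qquad(\mathbf v\in V^n,\ \deg f\le r-1). \tag{20}$$
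This is the level-$r$ lower bound on the covering number. The use of independent copies in the next proof follows Kothari and Manohar [16].

**Theorem 3.2** *For $\mathcal E$ as in Theorem 3.1 and every fixed $r\ge1$,*
$$\lim_{n\to\infty}\chi_r(n)^{1/n}=\max_{G\in\mathcal G}\vartheta(\bar G).$$

**Proof.** Denote the right side by $\theta$. The first moments of each copy lie in every $\mathrm{TH}(G^n)$. By (20) with $f=1$, their average is at least $e/q$. Hence $q\ge\theta^n$.

Conversely, $e/\theta$ lies in every $\mathrm{TH}(G)$. For large $n$, Theorem 2.1, (3) and the minimax theorem give a pseudo-expectation $\mathcal L_0$ of level $r$ with
$$\mathcal L_0(z_{\mathbf v})\ge\eta:=((1-\varepsilon)/\theta)^n\qquad\text{for all }\mathbf v .$$
Let $\mathcal L$ be the tensor product of $q=\lceil3r/\eta\rceil$ copies of $\mathcal L_0$, and write $\|f\|^2=\mathcal L(f^2)$.

For $\deg f\le r-1$, let $f_j'$ be obtained by applying $\mathcal L_0$ to the variables of copy $j$. Put $f_j''=f-f_j'$. In each copy, the constants are orthogonal to the kernel of $\mathcal L_0$, and each monomial of $f$ involves at most $r-1$ copies. Therefore
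$$\|f\|^2=\|f_j'\|^2+\|f_j''\|^2,\qquad\sum_j\|f_j''\|^2\le(r-1)\|f\|^2 .$$
Multiplication by the idempotent $z_{\mathbf v,j}$ does not increase the seminorm, and $\|z_{\mathbf v,j}f_j'\|^2\ge\eta\|f_j'\|^2$. Thus
$$\mathcal L(z_{\mathbf v,j}f^2)\ge\tfrac12\|z_{\mathbf v,j}f_j'\|^2-\|z_{\mathbf v,j}f_j''\|^2\ge\tfrac\eta2\|f\|^2-\tfrac32\|f_j''\|^2 .$$
Summation over $j$ proves (20). Since $\varepsilon$ was arbitrary, the theorem follows. □

### 3.3 Limits of the result

The proof uses compactness and gives no explicit range of levels growing with $n$. It determines exponential rates only.

It is also essential that nonconstant tuples with repeated entries are forbidden. Consider instead ternary codes in which any three *distinct* words must have three different letters in some coordinate. Level one sees no constraint and has value $3^n$.

Let $\sigma$ be the sum of the variables in a product of two-element subsets of the alphabet. Then $\sigma(\sigma-1)(\sigma-2)\equiv0$, so $2-\sigma$ is congruent to the square of a quadratic polynomial in $\sigma$. Averaging over all such products gives the level-two bound $2(3/2)^n$. For constraints of this kind, the rate can depend on the level.

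## 4 Applications

### 4.1 Sperner capacity

Let $D$ be a loopless digraph on $V$. Its Sperner capacity is the growth rate of the largest set of words in which every ordered pair of distinct words forms an arc in some coordinate. These are the free sets for the complement $E$ of the arc set in $V^2$. The only graph in $\mathcal G$ is $\bar U$, where $U$ is the undirected graph underlying $D$. Theorem 3.1 gives the following.

**Corollary 4.1** *Every fixed Lasserre level gives exactly the bound $\vartheta(\bar U)$ on the Sperner capacity of $D$. For a finite family of digraphs with underlying graphs $U_i$, it gives exactly $\sup_p\min_i\vartheta(\bar U_i,p)$.*

Thus these bounds do not depend on the orientations. The cyclic triangle has Sperner capacity $2$ [2, 5], while every fixed level gives $3$.

### 4.2 Hypergraphs

Let a $k$-uniform hypergraph on $V$ be given, possibly directed, so that its edges are tuples of $k$ distinct vertices. Independent sets in its strong powers [6] are the free sets for the relation consisting of the edges and the constant tuples. For $k\ge3$, this relation contains no tuple with exactly two letters.

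**Corollary 4.2** *For the strong powers of any $k$-uniform hypergraph with $k\ge3$, and every fixed $r$,*
$$\mathrm{las}_r(n)=|V|^{n-o(n)},\qquad\chi_r(n)=\exp(o(n)).$$

This includes $k$-term progressions in $\mathbb F_p^n$ for all $3\le k\le p$, and corners in $\mathbb F_p^n\times\mathbb F_p^n$.

Sunflowers with $k\ge3$ petals correspond to the tuples in $\{0,1\}^k$ of weight $0$, $1$ or $k$. Exchanging the letters turns weight $1$ into weight $k-1$, so Corollary 3.1 gives the rate $2$. A certificate which uses only sunflowers of distinct sets is also a certificate for this system. Hence no fixed level proves an exponential saving for sunflower-free families, although such a saving holds for $k=3$ [20].

The minimum in (1) matters for induced matchings. Let $V\subseteq\{v\in\mathbb Z^3:v_1+v_2+v_3=0\}$ be finite, and let $E$ consist of the triples $(v,v',v'')$ with $(v_1,v'_2,v''_3)\in V$. The three graphs in $\mathcal G$ are the disjoint unions of cliques defined by the three coordinates. Formula (1) becomes
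$$\max_p\min_{i=1,2,3}\exp H(p^{(i)}),$$
where $H(p^{(i)})$ is the entropy of the $i$-th marginal. By a theorem of Strassen [24], this is the true capacity.

### 4.3 Copositive programs with known solution

For a graph $H$ with adjacency matrix $A_H$, the stability number is the least $\lambda$ for which $\lambda(I+A_H)-J$ is copositive [8]. Parrilo's bound $\vartheta^{(r)}(H)$ replaces copositivity of a matrix $S$ by the requirement that
$$\Big(\sum_iz_i^2\Big)^r\sum_{i,j}S_{ij}z_i^2z_j^2$$
be a sum of squares.

We construct a graph $H_n$ in two steps.

1. Join distinct $\mathbf v,\mathbf v'\in\mathbb F_3^n$ if $\mathbf v'-\mathbf v$ or $\mathbf v-\mathbf v'$ lies in $\{0,1\}^n$.
2. Add $2^n$ pairwise nonadjacent vertices, each adjacent to all of $\mathbb F_3^n$.

**Proposition 4.1** *The copositive program for $H_n$ has order $3^n+2^n$ and value $2^n$. For every fixed $r\ge0$,*
$$\vartheta^{(r)}(H_n)\ge3^{n-o(n)}.$$

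**Proof.** We use the rank argument of [2, 5]. The matrix $(v'-v+1)_{v,v'\in\mathbb F_3}$ has rank at most two. Its $n$-th tensor power restricts to the identity on every stable subset of $\mathbb F_3^n$. Hence $\alpha(H_n)=2^n$, attained by the added vertices.

Stable subsets of $\mathbb F_3^n$ are the free sets for $E=\{(v,v'):v'-v\in\{0,1\}\}$. By Corollary 3.1, every fixed Lasserre level has rate $3$.

It remains to compare the hierarchies, as in [12]. Let $\lambda$ be feasible for $\vartheta^{(r)}(H_n)$. Set the added variables to zero, and put $\sigma=\sum z_{\mathbf v}\equiv\sum z_{\mathbf v}^2$. Then $\sigma^{r+1}(\lambda-\sigma)$ is congruent to a sum of squares of polynomials of degree at most $r+2$. The identity
$$\lambda-\sigma=(\sigma/\lambda)^{r+1}(\lambda-\sigma)+\frac{(\lambda-\sigma)^2}{\lambda}\sum_{j=0}^r(\sigma/\lambda)^j$$
gives $\lambda\ge\mathrm{las}_{r+2}(n)$. □

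Larger gaps for the stability number can be obtained by reductions from random constraint systems [25]. The instances above are deterministic and have a known optimal solution, as required for test problems in [3].

## 5 Summary and conclusions

We have determined the exponential rate of every fixed Lasserre level for packing and covering problems which forbid all nonconstant solutions of finitely many coordinatewise relations containing the constants. In both cases the first level already attains the rate of all later ones, and the rate can be computed from finitely many theta bodies on the alphabet.

Orientations of digraphs and tuples with three or more letters do not enter the formulas. Any exponential improvement which depends on them must therefore use a level that grows with the word length, or a different method. Two questions remain open here: how fast the level must grow, and what replaces (1) when only tuples of distinct words are forbidden.
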